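\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\calerr}{calerr}
\DeclareMathOperator{\Unif}{Unif}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Label}{\mathsf{Label}}

\title{The Minimax Error of Almost Deterministic Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecaster of binary outcomes must randomize to be calibrated against an adversary, but Foster \cite{foster1999} showed that it is enough to randomize within a window of arbitrarily small radius $\delta$. The known guarantees for such forecasters are trivial until about $1/\delta$ rounds have passed. We show that polylogarithmically many rounds suffice for any fixed accuracy, and we find the optimal error. If $D\ge0$ is an integer and the horizon satisfies $\log^D(1/\delta)\ll T\ll\log^{D+1}(1/\delta)$, then the minimax $\ell_1$-calibration error per round tends to $1/(2^{D+2}-2)$. It therefore falls in steps, through the values $\frac12,\frac16,\frac1{14},\frac1{30},\dots$. For windows of radius $T^{-C}$, the minimax cumulative error has order $T^{1-(1+o(1))/\log_2C}$, where $o(1)$ vanishes as $C\to\infty$. Our forecaster is explicit and uses a recursive labeling strategy for a weighted sign-preservation game.
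\end{abstract}

\section{Introduction}

Calibration asks that probability forecasts can be taken at face value \cite{dawid1982}. Of all the loans to which a model assigns a default probability of $10\%$, about one in ten should default. No deterministic forecaster can promise this on every sequence \cite{oakes1985}. An adversary who knows the forecast can make the event happen exactly when the forecast is below $1/2$.

Foster and Vohra \cite{fostervohra1998} showed that randomization removes this obstacle. Very little of it is needed. The procedure of Foster \cite{foster1999} randomizes between two neighboring points of a grid, and Kakade and Foster \cite{kakadefoster2008} randomly round a deterministic forecast. Following Foster and Hart \cite{fosterhart2021,fosterhart2026}, call a forecaster \emph{$\delta$-deterministic} if, after every history, its next forecast is confined to a window of radius $\delta$. Such a forecaster can publish its window before the outcome is chosen, and its coins affect only the low-order digits of the forecast.

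For forecasts $p_t\in[0,1]$ and outcomes $y_t\in\{0,1\}$, the \emph{$\ell_1$-calibration error} is
\[
 \calerr(T):=\sum_{p\in[0,1]}\Bigl|\sum_{t\le T:\,p_t=p}(y_t-p)\Bigr|.
\]
Let $V(\delta,T)$ be the smallest expected error that a $\delta$-deterministic forecaster can guarantee. Always forecasting $1/2$ gives $V(\delta,T)\le T/2$. Foster's procedure on a grid of mesh $\delta$ gives
\begin{equation}\label{eq:foster}
 V(\delta,T)=O\bigl(\sqrt{T/\delta}+\delta T\bigr).
\end{equation}
This says nothing for $T\le1/\delta$, and we know of no earlier bound that does. The lower bounds for unrestricted forecasters do not depend on $\delta$. So it is known that an arbitrarily small perturbation makes calibration possible, but not what a small perturbation costs. How many rounds does a $\delta$-deterministic forecaster need?

\subsection{Our contributions}

Throughout, $\delta\in(0,1/2]$, $h:=\log_2(1/\delta)$, and
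\[
 v_D:=\frac1{2^{D+2}-2}\qquad(D=0,1,2,\dots).
\]

\begin{theorem}[Main result]\label{thm:main}
Fix an integer $D\ge0$.
\begin{enumerate}
\item For every $\xi>0$ there is $K=K(D,\xi)$ such that $V(\delta,T)\le(v_D+\xi)T$ whenever $T\ge Kh^D$.
\item $V(\delta,T)\ge(v_D-\sqrt\delta)\,T$ whenever $T\le\lfloor h/(4D+4)\rfloor^{D+1}$.
\end{enumerate}
In particular, if $T/h^D\to\infty$ and $T/h^{D+1}\to0$, then $V(\delta,T)/T\to v_D$.
\end{theorem}

Thus, for a fixed target $\varepsilon\in(v_D,v_{D-1})$, the number of rounds needed to reach error $\varepsilon$ per round is $\Theta(\log^D(1/\delta))$ as $\delta\to0$. The bound \eqref{eq:foster} gives $O(1/\delta)$ rounds for every such target.
\[
\begin{array}{c|cccc}
\text{target error per round}&(\tfrac16,\tfrac12)&(\tfrac1{14},\tfrac16)&(\tfrac1{30},\tfrac1{14})&\cdots\\[3pt]\hline
\rule{0pt}{13pt}\text{order of the horizon}&\log(1/\delta)&\log^2(1/\delta)&\log^3(1/\delta)&\cdots
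\end{array}
\]
Our second result covers longer horizons, up to a small power of $1/\delta$.

\begin{theorem}\label{thm:poly}
There are absolute constants $K$ and $C_0$ such that, for all $T\ge2^{10}$ and $C\ge C_0$, with $\ell:=\log_2C$,
\[
 \tfrac18\,T^{1-1/\ell}\ \le\ V(T^{-C},T)\ \le\ K\,T^{1-1/\ell+K(\log\ell)/\ell^2}.
\]
\end{theorem}

Here $C$ may depend on $T$. Since $V$ is nonincreasing in $\delta$, every polynomially small window permits a polynomial rate of calibration.

\paragraph{Related work and approach.}
Without a restriction on the window, the classical rate is $O(T^{2/3})$. Qiao and Valiant \cite{qiao2021} introduced the sign-preservation game to obtain a lower bound above $\sqrt T$. Dagan et al.\ \cite{dagan2025} used a version of it to go below $T^{2/3}$. Dai and Fishelson \cite{dai2026} and Chen \cite{chen2026} obtained explicit exponents, and Zhang \cite{zhang2026} gave an efficient forecaster. See \cite{optimal2026,zou2026} for further work on the unrestricted exponent.

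These upper bounds place no limit on how widely the forecaster randomizes. The explicit game bounds of \cite{dai2026,chen2026}, which have the form $O(n^\alpha t^\beta)$ for $n$ cells and $t$ requests, are also trivial once $n\ge t^6$. Theorem~\ref{thm:main} requires boards with $n\approx1/\delta$ cells and only $\operatorname{polylog}(n)$ requests, and it requires the leading constant.

We use two techniques from Dagan et al.\ \cite{dagan2025} and Dai and Fishelson \cite{dai2026}. The first is a recursion that trades the allowance for plus signs against the allowance for minus signs, under a hypothesis of the form $n^\alpha t^\beta$. The second is to remove old bias before placing new bias, so that the remaining bias corresponds to surviving signs.

\paragraph{A labeling strategy for large boards.}
We recurse on time rather than on space. Each level learns where later requests will fall and uses this to set the prices of the two signs for the level below. A level multiplies the horizon by $O(\log n)$ and nearly halves the surviving fraction. Nesting learners across time scales is familiar from swap regret \cite{dagan2024swap,peng2024}. There the error decreases inversely with the depth, while here it decreases geometrically. Our update combines Soft-Bayes \cite{orseau2017} with fixed share \cite{herbster1998}.

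\paragraph{A passage to calibration that keeps the constant.}
A minimax argument would not preserve the window, since a mixture of $\delta$-deterministic forecasters need not be $\delta$-deterministic. We give a direct forecaster whose only random step is Foster's hedge between adjacent grid points. Its analysis also counts the rounds that the adversary spends cancelling bias.

\paragraph{A matching adversary.}
The lower bound places an adaptive binary search inside $D$ levels of random left-or-right moves. Recursive pointers of this kind appear in \cite{qiao2021,dagan2025,chen2026}, and we analyze ours through the preservation probability, as in \cite{dagan2025}. The geometric mean of two prices, which governs our upper bound, also appears in the lower-bound analysis of Chen \cite{chen2026}.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

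\subsection{Almost deterministic calibration}

In round $t\in[T]$, the forecaster announces a distribution $\pi_t$ on $[0,1]$ supported in a closed interval of length $2\delta$, its \emph{window}. The adversary then chooses $y_t\in\{0,1\}$, possibly at random. Finally $p_t$ is drawn from $\pi_t$ with fresh randomness, and $(p_t,y_t)$ is revealed. In \cite{fosterhart2026}, $\pi_t$ is a function of the public history, so announcing it tells nothing new to an adversary who knows the procedure. We define $V(\delta,T)$ as the infimum over forecasters of the supremum over adversaries of $\E[\calerr(T)]$.

\subsection{The batched sign-preservation game}

We use a weighted variant of the games in \cite{qiao2021,dagan2025}. There are $n\ge2$ cells. We picture cell $c\in[n]$ as the segment between the \emph{sites} $c-1$ and $c$. A \emph{labeler} and a \emph{pointer} play $N$ batches, each as follows.
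\begin{enumerate}
\item The labeler names a \emph{pivot} $z\in[n]$.
\item The pointer makes a finite, possibly empty, sequence of \emph{requests} $(c,w)$. Each has a cell $c\ne z$ and a weight $w>0$. The weights in the batch sum to at most $1$.
\item In order, each request $(c,w)$ erases all pluses in cells greater than $c$ and all minuses in cells smaller than $c$. It then adds a sign of weight $w$ to cell $c$. This sign is a plus if $c>z$ and a minus if $c<z$.
\end{enumerate}
A cell may hold several signs. The \emph{site} of a plus in cell $c$ is $c-1$, and that of a minus in cell $c$ is $c$. Every sign has its site in $[n-1]$.

A \emph{price pair} consists of functions $a,b:[n-1]\to(0,\infty)$ such that $a/b$ is nonincreasing. Set
\[
 \Gamma(a,b):=\max_i\sqrt{a(i)b(i)}.
\]
A sign of weight $w$ and site $i$ \emph{costs} $wa(i)$ if it is a plus and $wb(i)$ if it is a minus.

\begin{definition}
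A ratio $\sigma>0$ is \emph{achievable for $(n,N)$} if, for every price pair $(a,b)$, some deterministic labeler ensures that the signs left after $N$ batches cost at most $\sigma N\,\Gamma(a,b)$.
\end{definition}

\section{Overview of Theorem \ref{thm:main}}

Section~\ref{sec:label} constructs the labeler, and Section~\ref{sec:reduction} turns it into a forecaster. Section~\ref{sec:lower} constructs the adversary. Section~\ref{sec:parameters} chooses the parameters.

\subsection{Overview of Section \ref{sec:label}}

For one batch, the labeler puts its pivot where the two prices cross. Every sign then has the cheaper of the two prices at its site, so the ratio $1$ is achievable.

For a longer game, let $\theta$ be the cell of the last request. A plus at site $i$ survives only if $\theta>i$, and a minus only if $\theta\le i$. Suppose that $\theta$ were drawn from a known distribution with $F(i)=\Pr[\theta>i]$. The effective prices would be $aF$ and $b(1-F)$, and
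\begin{equation}\label{eq:half}
 \sqrt{aF\cdot b(1-F)}\le\tfrac12\sqrt{ab}
\end{equation}
for every $F$. Since the gain holds for every distribution, we can let an experts algorithm supply the distribution. It competes with the actual $\theta$ after $O(\log n)$ updates. Nesting $D$ such learners gives a ratio close to $2^{-D}$ with $O(\log^Dn)$ batches.

\subsection{Overview of Sections \ref{sec:reduction} and \ref{sec:lower}}

The forecaster regards bias at a grid point as a \emph{debt}. It keeps all positive debts to the left of all negative debts. If the pivot lies between the two groups, it hedges between the endpoints of the pivot cell. Otherwise it forecasts at the end of the gap that is nearest to the pivot. New debts are reported to the labeler as requests, and unpaid debts correspond to surviving signs.

The constant $v_D$ can be read off from forecasts near $1/2$, where each round changes a debt by about $1/2$. Of every $2^D$ rounds that create debt, one leaves a lasting debt. Cancelling the others takes $2^D-1$ further rounds. So an error of $1/2$ accrues once in every $2^{D+1}-1$ rounds, which is a rate of $v_D$. In the upper bound, a suitable price pair shows that no other part of $[0,1]$ is better for the adversary. In the lower bound, each new debt becomes permanent when $D$ fair coins fall the right way.

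\section{A labeling strategy for large boards}\label{sec:label}

This section proves the following guarantee for the labeler.

\begin{theorem}\label{thm:label}
Let $n\ge2$, $\eta\in(0,1/10]$, $R\ge1$ and $\alpha\ge0$. Suppose that $R\ge n$ or $R^{-\alpha}\le\eta^2$. Put $k:=\lceil14\eta^{-3}\ln(R/\eta)\rceil$. Then, for every integer $D\ge0$, the ratio
\[
 \sigma=n^\alpha e^{6\eta D}2^{-D}
\]
is achievable for $(n,k^D)$.
\end{theorem}

Theorem~\ref{thm:main} uses $R=n$ and $\alpha=0$. Theorem~\ref{thm:poly} uses the other alternative, in which $k$ does not depend on $n$.

\subsection{Description of the strategy}

\paragraph{Notation.}
A call $\Label_D(a,b)$ of Algorithm~\ref{alg:label} plays $k^D$ batches. Its \emph{survivors} are the signs placed during the call that are still present when it ends. Its \emph{cost} is their cost at the prices $(a,b)$. Its \emph{span} is the smallest interval of cells containing all its requests. For a nonempty interval $I\subseteq[n]$ with $|I|$ cells, define
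\[
 S(I):=\bigl\{\theta\in[n]:\ \lceil|I|/R\rceil\text{ divides }\theta\text{ and }|\theta-\min I|\le R|I|\bigr\}.
\]
This set meets $I$, and $|S(I)|\le2R^2+1\le3R^2$.

For $D\ge1$, a call runs $k$ child calls in turn. Let $\mathcal P_j$ and $\mathcal M_j$ list the (site, weight) pairs of the plus and minus survivors of child $j$. With the parent's prices $(a,b)$, define for $\theta\in[n]$
\begin{equation}\label{eq:g}
 g_j(\theta):=\sum_{(i,w)\in\mathcal P_j}wa(i)\bigl(\one\{\theta>i\}+\eta\bigr)
 +\sum_{(i,w)\in\mathcal M_j}wb(i)\bigl(\one\{\theta\le i\}+\eta\bigr).
\end{equation}
If child $j$ receives a request, its last sign is a survivor, so $g_j$ is positive everywhere.

\begin{algorithm}[ht]
\caption{The labeling strategy $\Label_D(a,b)$, with $\lambda:=\eta^2/2$}\label{alg:label}
\begin{algorithmic}[1]
\If{$D=0$}
 \State Play one batch with pivot $z=1+|\{i\in[n-1]:a(i)>b(i)\}|$, and return.
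\EndIf
\State $\mu_1\gets\Unif([n])$.
\For{$j=1,\dots,k$}
 \State $F_j(i)\gets\sum_{\theta>i}\mu_j(\theta)$ for $i\in[n-1]$.
 \State $a_j\gets a\cdot(F_j+\eta)$ and $b_j\gets b\cdot(1-F_j+\eta)$.
 \State Run $\Label_{D-1}(a_j,b_j)$, and let $I_j$ be its span.
 \If{$I_j=\emptyset$}
  \State $\mu_{j+1}\gets\mu_j$.
 \Else
  \State $\bar g_j\gets\sum_\theta\mu_j(\theta)g_j(\theta)$.
  \State $\displaystyle\mu_{j+1}\gets\Bigl(1-\frac1k\Bigr)\frac{1+\lambda g_j/\bar g_j}{1+\lambda}\,\mu_j+\frac1k\Unif(S(I_j))$.
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Summary of the strategy.}
Each $\mu_j$ is a probability distribution. The update favors cells $\theta$ that are compatible with expensive survivors, and it adds a little mass at the location and scale of the latest requests. Since $F_j$ is nonincreasing, $(a_j,b_j)$ is again a price pair. As in \eqref{eq:half},
\begin{equation}\label{eq:childprice}
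 \Gamma(a_j,b_j)\le(\tfrac12+\eta)\,\Gamma(a,b).
\end{equation}
By \eqref{eq:g}, the number $\bar g_j$ is exactly the cost of child $j$ at its own prices.

\subsection{The labeling lemma}

\begin{lemma}\label{lem:label}
Under the hypotheses of Theorem~\ref{thm:label}, a call $\Label_D(a,b)$ with nonempty span $I$ has cost at most
\[
 \Gamma(a,b)\,|I|^\alpha\bigl(e^{6\eta}k/2\bigr)^D.
\]
\end{lemma}

\paragraph{Proof overview.}
Call child $j$ \emph{wide} if $|I_j|\ge|I|/R$, and \emph{narrow} otherwise. Narrow children are cheap because of the factor $|I_j|^\alpha$. The first wide child puts mass on some cell in the span of the last wide child. Competing with that cell controls all the children in between. Children without requests place no signs and do not change the distribution, so we omit them from all sums.

\subsection{Lemmas in the proof of Lemma \ref{lem:label}}

Fix a call with $D\ge1$ and nonempty span $I$.

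\begin{lemma}\label{lem:range}
At the parent's prices, the survivors of child $j$ cost at most $\bar g_j/\eta$. Moreover, $\lambda g_j(\theta)/\bar g_j\le\eta$ for all $\theta$.
\end{lemma}
\begin{proof}
Let $e_j$ be the cost in question. By \eqref{eq:g}, $\eta e_j\le g_j(\theta)\le2e_j$ for all $\theta$. Averaging gives $\eta e_j\le\bar g_j$, and hence $g_j(\theta)/\bar g_j\le2/\eta$.
\end{proof}

\begin{lemma}\label{lem:regret}
If $j_1<j_2$ are wide children, then some $\theta^*\in I_{j_2}$ satisfies
\[
 \sum_{j_1<j<j_2}\frac{g_j(\theta^*)}{\bar g_j}\le(1+\eta)^2k.
\]
\end{lemma}
\begin{proof}
We have $|I_{j_2}|\ge|I|/R\ge|I_{j_1}|/R$. So $I_{j_2}$ contains a multiple $\theta^*$ of $\lceil|I_{j_1}|/R\rceil$. Also $|\theta^*-\min I_{j_1}|\le|I|\le R|I_{j_1}|$. Thus $\theta^*\in S(I_{j_1})$, which gives $\mu_{j_1+1}(\theta^*)\ge1/(3kR^2)$. Following the updates up to child $j_2$, and using $(1-1/k)^{k-1}\ge1/e$, we obtain
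\[
 1\ge\mu_{j_2}(\theta^*)\ge\frac{e^{-\lambda k}}{3ekR^2}\prod_{j_1<j<j_2}\Bigl(1+\frac{\lambda g_j(\theta^*)}{\bar g_j}\Bigr).
\]
For $x\in[0,\eta]$ we have $\ln(1+x)\ge x/(1+\eta)$. By Lemma~\ref{lem:range}, taking logarithms gives
\[
 \sum_{j_1<j<j_2}\frac{g_j(\theta^*)}{\bar g_j}\le(1+\eta)\Bigl(k+\frac{2\ln(9kR^2)}{\eta^2}\Bigr).
\]
Put $\Lambda:=\ln(R/\eta)\ge\ln10$. Then $14\eta^{-3}\Lambda\le k\le15\eta^{-3}\Lambda$, so
\[
 \ln(9kR^2)\le\ln135+3\Lambda+\ln\Lambda\le7\Lambda\le\eta^3k/2.
\]
Substituting this proves the lemma.
\end{proof}

\subsection{Completing the induction}

\begin{proof}[Proof of Lemma~\ref{lem:label}]
We induct on $D$. Let $D=0$. Since $a/b$ is nonincreasing, $a(i)\le b(i)$ for $i\ge z$ and $b(i)<a(i)$ for $i<z$. Pluses have sites $i\ge z$, and minuses have sites $i<z$. Every sign therefore has price at most $\Gamma(a,b)$, and the total weight is at most $1$.

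Now let $D\ge1$, and set
\[
 U:=(\tfrac12+\eta)\,\Gamma(a,b)\,|I|^\alpha\bigl(e^{6\eta}k/2\bigr)^{D-1}.
\]
The induction hypothesis and \eqref{eq:childprice} give $\bar g_j\le U(|I_j|/|I|)^\alpha\le U$. Each survivor of the parent is a survivor of the child that placed it. We bound the contributions of three groups of children to the parent's cost.

\emph{Narrow children.} If $R\ge n$, there are none. Otherwise $\bar g_j\le UR^{-\alpha}\le\eta^2U$. By Lemma~\ref{lem:range}, together they contribute at most $\eta kU$.

\emph{The first and last wide children.} Call these $j_1$ and $j_2$, if they exist. By Lemma~\ref{lem:range}, they contribute at most $2U/\eta\le\eta kU$.

\emph{Children strictly between $j_1$ and $j_2$.} Take $\theta^*$ from Lemma~\ref{lem:regret}. Suppose a plus at site $i$, placed by such a child, survives the parent. It lies in cell $i+1$, so every request of child $j_2$ is to a cell at least $i+1$. Since $\theta^*\in I_{j_2}$, we get $\theta^*>i$. In the same way, a surviving minus at site $i$ has $\theta^*\le i$. Child $j$ thus contributes at most $g_j(\theta^*)\le Ug_j(\theta^*)/\bar g_j$. By Lemma~\ref{lem:regret}, the group contributes at most $(1+\eta)^2kU$.

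These groups cover all children. The total is at most $(1+4\eta+\eta^2)kU\le e^{4\eta}kU$. Since $\frac12+\eta\le e^{2\eta}/2$, this is the required bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:label}]
Run $\Label_D(a,b)$. If there are no requests, the cost is zero. Otherwise apply Lemma~\ref{lem:label} with $|I|\le n$.
\end{proof}

\section{From sign preservation to almost deterministic calibration}\label{sec:reduction}

We now convert an achievable ratio into a bound on $V$.

\begin{theorem}\label{thm:reduction}
Let $n\ge\max\{1/\delta,T\}$, and let $\sigma\le1$ be achievable for $(n,N)$. Let $\gamma\in(0,1/2]$, and suppose $T\ge2N/\gamma^3$. Put
\[
 \sigma':=(1+\gamma)\sigma,\qquad v:=(1+2\gamma)\frac{\sigma'}{4-2\sigma'}.
\]
Then
\[
 V(\delta,T)\le(1+\gamma)vT+\frac6\gamma\sqrt{NT}.
\]
\end{theorem}

As $\gamma\to0$ and $\sigma\to2^{-D}$, the number $v$ tends to $v_D$.

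\subsection{Description of the strategy}

\paragraph{Accounts.}
Site $i\in\{0,\dots,n\}$ stands for the forecast $i/n$. It has a signed \emph{debt} $B(i)$ and two nonnegative \emph{reserves} $P(i)$ and $Q(i)$, all initially zero. The debts will be controlled by the labeler. The reserves absorb the fluctuations caused by randomization.

\paragraph{Prices.}
Define
\[
 r_i:=\frac in+\gamma,\qquad s_i:=1-\frac in+\gamma,\qquad \omega_i:=\frac1{r_i}+\frac1{s_i}\le\frac2\gamma,
\]
and let
\[
 a(i):=\frac{1+v/r_i}{\omega_i},\qquad b(i):=\frac{1+v/s_i}{\omega_i}.
\]
The ratio $a/b$ is decreasing. Since $r_i+s_i=1+2\gamma$, the AM--GM inequality gives
\[
 \sqrt{a(i)b(i)}=\frac{\sqrt{r_is_i}\,\sqrt{(r_i+v)(s_i+v)}}{r_i+s_i}\le\frac12\Bigl(\frac12+\gamma+v\Bigr).
\]
The number $v$ was chosen to satisfy $\sigma'(\frac12+\gamma+v)=2v$. Hence
\begin{equation}\label{eq:fixed}
 \sigma'\,\Gamma(a,b)\le v.
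\end{equation}

\paragraph{Batches.}
Put $m:=\gamma T/N\ge2/\gamma^2$. The forecaster acts as the pointer against a labeler that achieves $\sigma$ at the prices $(a,b)$. A request of \emph{load} $x$ means a request of weight $x/((1+\gamma)m)$. A batch is closed as soon as its total load is at least $m$. After every $N$ batches, a new game begins on an empty board, while the accounts carry over. At the horizon, the last game is completed with empty batches.

\begin{algorithm}[ht]
\caption{Round $t$ of the forecaster, with current pivot $z$}\label{alg:forecast}
\begin{algorithmic}[1]
\If{some site $i\ge z$ has $B(i)>0$}\Comment{plus round}
 \State Take the largest such $i$. Forecast $p_t=i/n$ and observe $y_t$.
 \State $x\gets B(i)+y_t-p_t$; \ $B(i)\gets x^+$; \ $Q(i)\gets x^-$.
\ElsIf{some site $i\le z-1$ has $B(i)<0$}\Comment{minus round}
 \State Take the smallest such $i$. Forecast $p_t=i/n$ and observe $y_t$.
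 \State $x\gets B(i)+y_t-p_t$; \ $B(i)\gets-x^-$; \ $P(i)\gets x^+$.
\Else\Comment{hedging round}
 \State $q\gets Q(z)/(P(z-1)+Q(z))$, or $q\gets1/2$ if the denominator is zero.
 \State Let $i=z-1$ with probability $q$, and $i=z$ otherwise.
 \State Forecast $p_t=i/n$ and observe $y_t$.
 \If{$i=z-1$}
  \State $x\gets P(i)+(y_t-p_t)$; \ $P(i)\gets x^+$; \ $B(i)\gets B(i)-x^-$.
 \Else
  \State $x\gets Q(i)-(y_t-p_t)$; \ $Q(i)\gets x^+$; \ $B(i)\gets B(i)+x^-$.
 \EndIf
\EndIf
\State If $B(i)^+$ increased by $d>0$, request cell $i+1$ with load $d\,\omega_i$.
\State If $B(i)^-$ increased by $d>0$, request cell $i$ with load $d\,\omega_i$.
\State If the batch now has load at least $m$, close it and obtain the next pivot.
\end{algorithmic}
\end{algorithm}

\paragraph{Summary of the forecaster.}
Algorithm~\ref{alg:forecast} randomizes only in hedging rounds, and then between two forecasts at distance $1/n\le\delta$. Its state is a function of the public history. It is therefore $\delta$-deterministic. In a plus or minus round, the residual $y_t-p_t$ goes to the debt, and any overshoot past zero goes to a reserve. In a hedging round, the residual goes to a reserve, and any overshoot goes to the debt.

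\subsection{Lemmas for the proof of Theorem \ref{thm:reduction}}

The first three lemmas hold on every run.

\begin{lemma}\label{lem:invariants}
In a round with forecast $i/n$, only the accounts of site $i$ change, and the change in $B(i)$ lies between $0$ and $y_t-p_t$. After every round, the following hold.
\begin{enumerate}
\item If $B(i)>0$ then $Q(i)=0$. If $B(i)<0$ then $P(i)=0$.
\item The sum of $y_t-p_t$ over the rounds so far with $p_t=i/n$ equals $B(i)+P(i)-Q(i)$.
\item If $B(i)>0>B(i')$, then $i<i'$.
\item All requests have been legal. An increase in $B(i)^+$ places a plus at site $i$, and an increase in $B(i)^-$ places a minus at site $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first sentence follows from the update rules. We check items 1--3 by induction.

In a plus round, $Q(i)=0$ beforehand by item 1. So $B(i)-Q(i)$ becomes $x^+-x^-=x$, an increase of $y_t-p_t$. Afterwards $B(i)\ge0$, and $Q(i)>0$ only if $B(i)=0$. No debt acquires a new sign. Thus items 1--3 persist. Minus rounds are symmetric.

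At the start of a hedging round, all positive debts have sites at most $z-1$, and all negative debts have sites at least $z$. Suppose $i=z-1$. Then $B(i)+P(i)$ increases by $y_t-p_t$, and $B(i)$ cannot increase. If $B(i)$ becomes negative, then $x^->0$, so $P(i)$ becomes zero. All remaining positive debts then have sites below $i$. Thus items 1--3 persist. The case $i=z$ is symmetric.

For item 4, observe that $B(i)^+$ increases only when $i\ge z$ and $y_t>p_t$. Then $i<n$, so cell $i+1$ exists and lies above the pivot. Likewise, $B(i)^-$ increases only when $1\le i\le z-1$, and then cell $i$ lies below the pivot. Each round makes at most one request, of load at most $2/\gamma\le\gamma m$. So a batch has load at most $(1+\gamma)m$, and hence weight at most $1$.
\end{proof}

From now on, the accounts denote their final values unless a round is specified. Let $W$ be the total load of all requests.

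\begin{lemma}\label{lem:cover}
We have
\[
 \sum_i\Bigl[\Bigl(1+\frac v{r_i}\Bigr)B(i)^++\Bigl(1+\frac v{s_i}\Bigr)B(i)^-\Bigr]\le v(W+\gamma T).
\]
\end{lemma}
\begin{proof}
Suppose $B(i)>0$, and let $t_0$ be the last round at whose start this debt was nonpositive. The pluses placed at site $i$ from round $t_0$ onward have total load at least $\omega_iB(i)$. They lie in cell $i+1$. We claim that none is erased.

Consider a request made after round $t_0$. If it places a plus at site $i'$ in a plus round, then $i'$ is the largest site with positive debt, so $i'\ge i$. If it does so in a hedging round, then $i'=z>i$. In both cases the requested cell is $i'+1\ge i+1$. If the request places a minus at site $i'$, then $i'>i$ by item 3 of Lemma~\ref{lem:invariants}, and the requested cell is $i'\ge i+1$. This proves the claim.

So these pluses remain to the end of their respective games. Measured with loads in place of weights, they cost at least $a(i)\omega_iB(i)=(1+v/r_i)B(i)$. Negative debts are symmetric. The left side of the lemma is therefore at most the total cost of all games, measured with loads.

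Each game costs at most $(1+\gamma)m\cdot\sigma N\Gamma(a,b)\le vNm$ in these units, by \eqref{eq:fixed}. Every game but the last has load at least $Nm$, so there are at most $W/(Nm)+1$ games. The total is at most $v(W+Nm)=v(W+\gamma T)$.
\end{proof}

The next lemma compares load with time. It explains the choice of $\omega_i$: creating and then cancelling a unit of debt at site $i$ takes at least $\omega_i$ rounds.

\begin{lemma}\label{lem:clock}
We have $W\le T+\sum_i\bigl(B(i)^+/r_i+B(i)^-/s_i\bigr)$.
\end{lemma}
\begin{proof}
Let $G_i$ be the sum of all increases in $B(i)^+$ and in $B(i)^-$, so that $W=\sum_i\omega_iG_i$. Upward movement of the debt consists of increases in its positive part and decreases in its negative part. Its total is therefore $G_i-B(i)^-$. Similarly, the total downward movement is $G_i-B(i)^+$.

By Lemma~\ref{lem:invariants}, the debt moves up only in rounds with forecast $i/n$ and outcome $1$, by at most $s_i$ each time. It moves down only in rounds with that forecast and outcome $0$, by at most $r_i$ each time. So the number of rounds with forecast $i/n$ is at least
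\[
 \frac{G_i-B(i)^-}{s_i}+\frac{G_i-B(i)^+}{r_i}=\omega_iG_i-\frac{B(i)^+}{r_i}-\frac{B(i)^-}{s_i}.
\]
Summing over $i$ proves the lemma.
\end{proof}

The reserves are bounded by a quadratic potential, as in Foster's argument \cite{foster1999}.

\begin{lemma}\label{lem:reserves}
Against every adversary, $\E\sum_i(P(i)+Q(i))\le6\sqrt{NT}/\gamma$.
\end{lemma}
\begin{proof}
Let $\Phi:=\sum_i(P(i)^2+Q(i)^2)$. A plus or minus round changes one reserve from $0$ to a value at most $1$. It raises $\Phi$ by at most $1$.

For a hedging round, write $P=P(z-1)$ and $Q=Q(z)$ for the values at its start. Condition on the history and on $y_t$, which is chosen before the forecast is drawn. Since $(x^+)^2\le x^2$ and $qP=(1-q)Q$, the expected increase of $\Phi$ is at most
\[
 1+2qP\Bigl(y_t-\frac{z-1}n\Bigr)-2(1-q)Q\Bigl(y_t-\frac zn\Bigr)=1+\frac{2qP}n\le3.
\]
Here we used $P\le T\le n$, which holds because a reserve grows by at most $1$ per round. Hence $\E\Phi\le3T$ at the end.

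Since $W\le2T/\gamma$, the number of pivots used is at most $W/m+1\le3N/\gamma^2$. Plus and minus rounds use only sites that were used before. Every used site is thus an endpoint of a pivot cell, and at most $12N/\gamma^2$ reserves are nonzero. The Cauchy--Schwarz and Jensen inequalities bound their expected sum by $\sqrt{(12N/\gamma^2)\cdot3T}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:reduction}}

\begin{proof}
Lemmas~\ref{lem:clock} and~\ref{lem:cover} give, in that order,
\[
 \sum_i|B(i)|+v(W-T)\le\sum_i\Bigl[\Bigl(1+\frac v{r_i}\Bigr)B(i)^++\Bigl(1+\frac v{s_i}\Bigr)B(i)^-\Bigr]\le v(W+\gamma T).
\]
The terms in $W$ cancel, so $\sum_i|B(i)|\le(1+\gamma)vT$ on every run. By item 2 of Lemma~\ref{lem:invariants},
\[
 \calerr(T)\le\sum_i|B(i)|+\sum_i\bigl(P(i)+Q(i)\bigr).
\]
Take expectations and apply Lemma~\ref{lem:reserves}.
\end{proof}

\section{A matching adversary}\label{sec:lower}

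This section proves the lower bound used in both main theorems.

\begin{theorem}\label{thm:lower}
Let $D\ge0$ and $k\ge1$ be integers with $4k(D+1)\le h$. Then $V(\delta,T)\ge(v_D-\sqrt\delta)T$ for all $T\le k^{D+1}$.
\end{theorem}

\subsection{Description of the strategy}

A \emph{run of level $j$} starts with an open interval $J$ and lasts $k^{j+1}$ rounds. All thirds of an interval are taken to be open.
\begin{itemize}
\item At level $0$, repeat the following for $k$ rounds. Observe the forecaster's window. Replace $J$ by its left or right third, choosing one that is disjoint from the window. Play $y_t=1$ if the window lies to the left of the new interval, and $y_t=0$ if it lies to the right.
\item At level $j\ge1$, repeat the following $k$ times. Perform a run of level $j-1$ on the middle third of $J$. Then toss a fair coin, and replace $J$ by its left or right third accordingly.
\end{itemize}
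The adversary plays the first $T$ rounds of a run of level $D$ on $J^*:=(\frac12-\sqrt\delta,\frac12+\sqrt\delta)$. Any unused coins are tossed after round $T$.

Each level shrinks an interval by a factor of at most $3^k$, and $3^{k(D+1)}\le2^{h/2}=\delta^{-1/2}$. So every third considered has length at least $2\delta$. A window therefore cannot meet both outer thirds, and the strategy is well defined.

Let $J_t$ be the level-$0$ interval after its update in round $t$. Then $p_t\notin J_t$, and
\begin{equation}\label{eq:threshold}
 y_t=1\quad\Longleftrightarrow\quad p_t\le\inf J_t.
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}}

Call round $t$ \emph{preserved} if $y_{t'}=y_t$ for every later round $t'$ with $p_{t'}=p_t$.

\begin{lemma}\label{lem:preserved}
Given the forecasts and outcomes through round $t$, that round is preserved with probability at least $2^{-D}$.
\end{lemma}
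\begin{proof}
Suppose $y_t=1$; the other case is symmetric. For each $j\in[D]$, consider the coin tossed at level $j$ just after the run of level $j-1$ that contains round $t$. These $D$ coins are independent of one another and of the play through round $t$. With conditional probability $2^{-D}$, all of them select the right third. Assume that they do.

Let $t'>t$. If the two rounds share a run of level $0$, then $J_{t'}\subseteq J_t$. Otherwise, consider the lowest-level run containing both. For the interval that this run held during round $t$, the middle third contains $J_t$ and the right third contains $J_{t'}$. In both cases $\inf J_{t'}\ge\inf J_t\ge p_t$. By \eqref{eq:threshold}, $p_{t'}=p_t$ implies $y_{t'}=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each forecast value $p$, define the integer walk
\[
 X_t(p):=\sum_{t'\le t:\,p_{t'}=p}(2y_{t'}-1),
\]
and let $Z:=\sum_p|X_T(p)|$. Call round $t$ \emph{outward} if $|X_t(p_t)|>|X_{t-1}(p_t)|$, and let $M$ count the outward rounds. Every round changes $\sum_p|X_t(p)|$ by exactly $1$, so $Z=2M-T$.

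From the first preserved outward round at $p$ onward, every use of $p$ increases $|X_t(p)|$. Hence $Z$ is at least the number of preserved outward rounds. Whether round $t$ is outward is determined by the play through round $t$. Lemma~\ref{lem:preserved} therefore gives
\[
 \E Z\ge2^{-D}\,\E M=2^{-(D+1)}(\E Z+T),\qquad\text{so}\qquad \E Z\ge\frac T{2^{D+1}-1}=2v_DT.
\]

Suppose that $p$ is forecast $n_p$ times. If $p\in J^*$, its contribution to the calibration error is
\[
 \bigl|\tfrac12X_T(p)+n_p(\tfrac12-p)\bigr|\ge\tfrac12|X_T(p)|-n_p\sqrt\delta.
\]
If $p$ lies to the left of $J^*$, all its outcomes are $1$ by \eqref{eq:threshold}. If it lies to the right, all are $0$. In these cases its contribution is at least $n_p/2=|X_T(p)|/2$. Summing over $p$ gives $\calerr(T)\ge Z/2-\sqrt\delta\,T$, and the theorem follows.
\end{proof}

\section{Parameters and the main theorems}\label{sec:parameters}

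\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 2 is Theorem~\ref{thm:lower} with $k=\lfloor h/(4D+4)\rfloor$; it is vacuous if $k=0$. Part 1 holds for $D=0$ by forecasting $1/2$, so let $D\ge1$.

Choose $\eta$ and $\gamma$, depending only on $D$ and $\xi$, so small that $\sigma:=e^{6\eta D}2^{-D}\le1$ and $(1+\gamma)v\le v_D+\xi/2$ in Theorem~\ref{thm:reduction}. Let $n:=\max\{\lceil1/\delta\rceil,T\}$. By Theorem~\ref{thm:label} with $R=n$ and $\alpha=0$, the ratio $\sigma$ is achievable for $(n,N)$, where
\[
 N=k^D=O_{D,\xi}\bigl(h^D+\log^DT\bigr).
\]
If $T\ge Kh^D$, then also $T\ge K$. For large $K$ we therefore have $N/T\le\min\{\gamma^3/2,(\gamma\xi/12)^2\}$. Theorem~\ref{thm:reduction} now gives $V(\delta,T)\le(v_D+\xi)T$.

For the final assertion, the two assumed limits force $h\to\infty$, so $\sqrt\delta\to0$. Both parts then apply eventually, for every $\xi>0$.
\end{proof}

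\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Here $\delta=T^{-C}$ and $h=C\log_2T$. We take $C_0\ge2^{10}$, so that $\ell\ge10$.

\emph{Lower bound.} Let $k:=\lceil C\rceil$ and $D:=\lceil(\log_2T)/\ell\rceil-1$. Then $k^{D+1}\ge T$. Since $\log_2T\ge10$,
\[
 4k(D+1)\le5C\Bigl(\frac{\log_2T}\ell+1\Bigr)\le h.
\]
This also gives $\sqrt\delta\le2^{-2k(D+1)}\le2^{-(D+3)}$. Since $v_D\ge2^{-(D+2)}$, Theorem~\ref{thm:lower} yields $V(\delta,T)\ge2^{-(D+3)}T\ge T^{1-1/\ell}/8$.

\emph{Upper bound.} Apply Theorem~\ref{thm:label} with
\[
 n=\lceil1/\delta\rceil,\qquad\eta=\frac1\ell,\qquad\alpha=\frac1{C\ell^2},\qquad R=\ell^{2/\alpha}.
\]
Then $n\ge T$, $R^{-\alpha}=\eta^2$ and $n^\alpha\le T^{2/\ell^2}$. The branching factor is now $k=\lceil14\ell^3(2C\ell^2+1)\ln\ell\rceil$, so $C\le k\le C\ell^6$ if $C_0$ is large. Let $D$ be the largest integer with $N:=k^D\le T^{1-2/\ell}/16$. It is nonnegative, and
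\[
 \frac{(1-2/\ell)\log_2T}{\ell+6\log_2\ell}-2\le D\le\frac{\log_2T}\ell.
\]
In particular $e^{6\eta D}\le T^{9/\ell^2}$. The achievable ratio therefore satisfies
\[
 \sigma=n^\alpha e^{6\eta D}2^{-D}\le4\,T^{-1/\ell+O((\log\ell)/\ell^2)}.
\]
If $\sigma>1$, then $V(\delta,T)\le\sigma T$ trivially. Otherwise Theorem~\ref{thm:reduction} applies with $\gamma=1/2$, because $T\ge16N$. It gives $V(\delta,T)\le\frac92\sigma T+3T^{1-1/\ell}$. In both cases the stated bound follows.
\end{proof}

\begin{remark}[Interval forecasts]
In the game of Gupta and Ramdas \cite{gupta2022}, a deterministic forecaster announces a short interval and is scored at the endpoint nearer to the outcome. Theorems~\ref{thm:main} and~\ref{thm:poly} also hold for the minimax value of $\calerr(T)$ in that game, with intervals of length at most $2\delta$. The lower bound uses only that $p_t$ lies in the announced window. For the upper bound, announce $[(z-1)/n,z/n]$ in hedging rounds. Their scoring rule then never increases a reserve in such a round, so Lemma~\ref{lem:reserves} still holds. The other lemmas hold on every run.
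\end{remark}

\begin{remark}[Running time]
Each $\mu_j$ in Algorithm~\ref{alg:label} is a sum of at most $k+1$ uniform distributions on arithmetic progressions, each multiplied by a step function with at most $T$ jumps. Its tail sums can be computed piece by piece, and the pivot can be found by binary search on the monotone ratio of prices. The forecaster therefore uses $\operatorname{poly}(T,\log(1/\delta))$ arithmetic operations.
\end{remark}

\begin{remark}[What remains open]
We have not determined the limiting error inside a transition, where $T/h^D$ tends to a positive constant. Our results also concern binary outcomes only, since both the labeler and the forecaster use the order of the line.
\end{remark}

\end{document}
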